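# Benign Overfitting in Lazy Deep Networks on Arbitrary Smoothed Data

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies deep ReLU networks that are trained in the lazy regime until they fit every noisy label. It determines the sample sizes $n\ge d$ at which overfitting is benign regardless of the shape of the data. The inputs may follow any mixture, finite or not, of well-conditioned log-concave laws on $\mathbb R^d$. This includes every law on $[-1,1]^d$ after the addition of Gaussian noise of a fixed variance. We bound the excess test error by an approximation term plus a fixed power of $1/d+\log d/\log n$. Overfitting is therefore benign whenever $d\to\infty$, however slowly, and $n$ is superpolynomial in $d$. We also show that both conditions are necessary. The proof needs no knowledge of the eigenfunctions of the Neural Tangent Kernel (NTK). It rests on a new inequality by which local isoperimetry of the data flattens the spectrum of a kernel at every index.

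## 1 Introduction

Neural networks can fit noisy labels exactly and still predict almost optimally. For standard networks, most proofs of this *benign overfitting* take the dimension $d$ larger than the sample size $n$, so that the training inputs are nearly orthogonal (Frei et al., 2022; Cao et al., 2022; Xu & Gu, 2023). Kernel methods have been analyzed up to $n=\mathrm{poly}(d)$, mainly for spherical or product distributions. At the other extreme, kernel interpolation is inconsistent when $d$ is fixed (Rakhlin & Zhai, 2019; Haas et al., 2023).

Zhu et al. (2023) proposed that lazily trained deep networks overfit benignly on a noisy two-cluster log-concave mixture, with no requirement that $d$ exceed $n$. Their test error bound concerns the iterate after one pass of SGD and depends on its Lipschitz constant. Their training loss bound uses a different step size and many passes. The two properties are therefore not established for the same network. They also ask whether log-concavity of the clusters can be dropped. This leaves a basic question: *for which $(n,d)$, and for which data, does a deep network that has memorized its labels approach the Bayes error?*

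We answer this question under lazy training for a class of input laws with no global structure. Once $n$ exceeds every power of $d$, the cost of memorization vanishes as $d\to\infty$, uniformly over the class. There is no upper limit on $n$. For each polynomial sample size, on the other hand, some member of the class makes memorization harmful.

### 1.1 Contributions and technical challenges

- Theorem 1 shows that gradient descent on the logistic loss yields one network with both zero training error and nearly optimal test error. It holds for arbitrary mixtures of well-conditioned log-concave laws.
- Theorem 2 treats the two-cluster model. The test error tends to the noise rate at every $n\ge d$ away from the integer powers of $d$.
- Theorem 3 shows that neither $d\to\infty$ nor $\log n/\log d\to\infty$ can be removed from Theorem 1.
- Theorem 4 is the underlying kernel result. It covers least-squares and maximum-margin interpolation together, for any bounded labels.

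**Technical challenges.** Our input laws may have disconnected support and no symmetry, so the NTK cannot be diagonalized. Nor can we rely on smoothness of the trained network, since oppositely labeled samples come within distance $O(n^{-1/(d-1)})$ of each other. We apply concentration of Lipschitz functions to a different object, a resolvent of the population kernel (Lemma 2). A second difficulty is that the maximum-margin classifier has no closed form and the features are far from Gaussian. We handle both with a uniform bound over interpolants whose leading constant is exact (Lemma 5).

### 1.2 Related work

**Benign overfitting.** Bartlett et al. (2020) identified a large effective rank of the spectral tail as the mechanism in linear regression, and condition (S) below is of this type. Koehler et al. (2021) and Zhou et al. (2022) bounded the risk of all small-norm interpolants for Gaussian features. Lemma 5 follows their strategy without Gaussianity. Kornowski et al. (2023) study the passage from tempered to benign overfitting in shallow networks. In fixed dimension, benign overfitting has been obtained by changing the activation (Haas et al., 2023) or the initialization (Park et al., 2025). We change neither.

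**Kernel interpolation and the NTK.** The closest rigorous results concern least squares with $n=\mathrm{poly}(d)$, or assume regularity of the eigenfunctions (Liang et al., 2020; Ghorbani et al., 2021; Mei et al., 2022; Barzilai & Shamir, 2024). Under a Gaussian universality ansatz, Mallinar et al. (2022) predict an excess risk of order $1/d$ in fixed dimension. Under the same ansatz, Medvedev et al. (2024) find a benign superpolynomial scaling for the Gaussian kernel on the uniform sphere. Our results need no ansatz and cover all superpolynomial scalings.

**Tools.** Isoperimetry entered the study of interpolation with Bubeck & Sellke (2021). We use stochastic localization (Eldan, 2013) in its Gaussian-channel form (El Alaoui & Montanari, 2022), and the log-concave bounds of Klartag (2023) and Klartag & Lehec (2025). The double commutator in Lemma 2 is related to the sum rules of Harrell & Stubbe (1997). We also adapt a distance-matrix bound of Ball (1992) and a circle argument of Kane (2011).

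## 2 Problem Settings

### 2.1 Notation

We write $|\cdot|$ for Euclidean and Hilbert norms, $\|\cdot\|_p$ for $L^p$ norms under the data law, and $\sigma$ for the uniform law on $\mathbb S^{d-1}$. The clipping of $f$ to $[-1,1]$ is $\bar f$, and $\operatorname{sgn}0=1$. Unless stated otherwise, the positive constants $c,C$, and those hidden in $\lesssim$, depend only on the depth $L$ and the parameter $R$ of Assumption 1. Throughout, $n\ge d\ge3$ and
$$\Delta:=\frac1d+\frac{\log d}{\log n}.$$

### 2.2 Network

We use the network of Zhu et al. (2023), of fixed depth $L\ge3$ and width $m$, on inputs $x\in\mathbb S^{d-1}$:
$$f(x;W)=W_L\,\phi(W_{L-1}\cdots\phi(W_1x)),\qquad \phi(t)=\max(t,0).$$
The entries of $W_1,\dots,W_{L-1}$ are initialized from $\mathcal N(0,2/m)$, and those of $W_L$ from $\mathcal N(0,1)$.

Let $\kappa_0(u)=1-\arccos(u)/\pi$ and $\kappa_1(u)=u\kappa_0(u)+\sqrt{1-u^2}/\pi$. The limiting NTK, normalized by $m$, is $K(x,x')=\kappa(x\cdot x')$, where
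$$\kappa(u)=\frac12\sum_{l=0}^{L-2}\kappa_1^{\circ l}(u)\prod_{r=l}^{L-2}\kappa_0(\kappa_1^{\circ r}(u))=\sum_{j\ge0}a_ju^j .$$
The only property of $\kappa$ that we use is
$$c(1+j)^{-3/2}\le a_j\le C(1+j)^{-3/2}.\tag{1}$$
Chen & Xu (2021) prove the upper bound for $2\kappa+\kappa_1^{\circ(L-1)}$, and all the series involved have nonnegative coefficients. For the lower bound, the term $l=0$ contains $u\kappa_0(u)$, whose coefficients have this order at $j=1$ and at even $j\ge2$. It also contains $\kappa_0\circ\kappa_1$, whose constant and linear coefficients are positive. Its other factors have constant term at least $1/2$. Finally, $a_0=\kappa(0)>0$.

Let $\Phi(x)=(\sqrt{a_j}\,x^{\otimes j})_{j\ge0}$ be the feature map. The RKHS $\mathcal H$ consists of the functions $f=\langle\theta,\Phi\rangle$, and $\|f\|_{\mathcal H}$ is the least such $|\theta|$. The Gram matrix of the training inputs is $\mathbf K$.

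### 2.3 Optimization algorithm

Given i.i.d. samples $(x_i,y_i)_{i\le n}$ with $y_i=\pm1$, we train all layers by gradient descent:
$$W^{(t+1)}=W^{(t)}-\frac{\alpha}{mn}\sum_{i=1}^n\nabla_W\log\big(1+e^{-y_if(x_i;W^{(t)})}\big),\qquad 0<\alpha\le 1/L .$$
In the lazy regime the width is large compared with the training time. We therefore define
$$\mathrm{Err}:=\limsup_{T\to\infty}\,\limsup_{m\to\infty}\,\mathbb P\big(y\ne\operatorname{sgn}f(x;W^{(T)})\big).$$
The probability is over the sample, the initialization and the test point. Any upper bound on $\mathrm{Err}$ holds, up to an arbitrarily small slack, at some finite $T$ and $m$.

## 3 Main Results on Binary Classification

### 3.1 Data generation process

A raw input $\xi\in\mathbb R^d$ and a label $y$ are drawn from a joint law, and the network receives $x=\xi/|\xi|$. Let $f_\rho(x)=\mathbb E[y\mid x]$, and let $\mathrm{Err}^*$ be the Bayes error given $x$. We measure the difficulty of the target by
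$$\mathcal A:=\inf_{g\in\mathcal H}\Big\{\|g-f_\rho\|_4^2+\frac{\|g\|_{\mathcal H}^2}{n}\Big\}\le1 .$$
This is the usual regularized approximation error, with $L^4$ in place of $L^2$. For a fixed law it tends to zero with $n$, because $\mathcal H$ contains all polynomials. For superpolynomial $n$ it tends to zero whenever $f_\rho$ is approximable by functions of norm $\mathrm{poly}(d)$.

### 3.2 Assumptions

**Assumption 1.** For some $R\ge1$ there is a latent variable $\omega$, with an arbitrary law, such that $\xi$ is log-concave given $\omega$, with
$$|\mathbb E[\xi\mid\omega]|\le R\sqrt d,\qquad R^{-2}I\preceq \operatorname{Cov}(\xi\mid\omega)\preceq R^2I .$$

**Remark.** The assumption covers $\xi=s+\zeta/R$, where $s\in[-1,1]^d$ has any law and $\zeta$ is an independent standard Gaussian. It also covers any distribution of digital images after uniform dequantization of the pixels. The law of $\xi$ itself need not satisfy any concentration inequality. Nothing is assumed about the labels.

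### 3.3 Theoretical guarantees

**Theorem 1.** *Under Assumption 1,*
$$\lim_{T\to\infty}\liminf_{m\to\infty}\mathbb P\big(\operatorname{sgn}f(x_i;W^{(T)})=y_i\text{ for all }i\big)=1
\quad\text{and}\quad
\mathrm{Err}\le \mathrm{Err}^*+C\big(\mathcal A+\Delta^{1/192}\big)^{1/2}.$$

The next result specializes to two clusters with flipped labels.

**Theorem 2.** *Let $\xi=z+\tilde y\mu$, where $\tilde y$ is a uniform sign and $1\le|\mu|\le R\sqrt d$. Let $z$ be independent of $\tilde y$, centered and log-concave, with $R^{-2}I\preceq\operatorname{Cov}z\preceq R^2I$. Let $y$ be $\tilde y$ flipped independently with probability $\eta<1/2$. Then*
$$\mathrm{Err}\le\eta+\frac{C}{(1-2\eta)^2}\Big(\frac1{|\mu|^2}+\Delta^{1/192}\Big).$$
*If $d^Q\le n\le d^{Q+1}$ for an integer $Q\ge1$, then $\Delta^{1/192}$ may be replaced by $C_Q\,(d^Q/n+n/d^{Q+1})^{1/20}$.*

**Remark.** Hence $\mathrm{Err}\to\eta$ if $|\mu|\to\infty$ and, for each integer $Q\ge1$, the ratio $n/d^Q$ tends to $0$ or to $\infty$. The excluded sizes $n\asymp d^Q$ are the known risk peaks of least squares on the sphere (Misiakiewicz, 2022). We need neither independent coordinates nor strong log-concavity.

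**Theorem 3.** *Fix $\eta\in(0,1/2)$. Let $y$ be independent of $\xi$ with $\mathbb P(y=-1)=\eta$, so that $\mathrm{Err}^*=\eta$ and $\mathcal A\lesssim1/n$.*

*(a) If $d\ge3$ is fixed and $\xi$ is standard Gaussian, then $\liminf_{n\to\infty}\mathrm{Err}>\eta$.*

*(b) For every integer $Q\ge1$ there are $R$ and $c>0$ with the following property. For all large $d$ and all $d\le n\le d^Q$, some law satisfying Assumption 1 has $\mathrm{Err}\ge\eta+c$.*

**Remark.** Call a sequence $(n,d)$ with $n\to\infty$ *universally benign* if $\mathrm{Err}-\mathrm{Err}^*\to0$ for every $R$ and every sequence of laws satisfying Assumption 1 with $\mathcal A\to0$. Passing to subsequences, Theorems 1 and 3 give
$$\text{universally benign}\iff d\to\infty\ \text{ and }\ \frac{\log n}{\log d}\to\infty .$$

### 3.4 Proof sketch of Theorem 1

Let $f_{\rm mm}$ minimize $\|f\|_{\mathcal H}$ subject to $y_if(x_i)\ge1$ for all $i$. Known results reduce the network to this classifier.

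**Lemma 1.** *Fix a sample with distinct inputs and a point $x$ with $f_{\rm mm}(x)\ne0$. Over the initialization,*
$$\lim_{T\to\infty}\liminf_{m\to\infty}\mathbb P\big(\operatorname{sgn}f(x;W^{(T)})=\operatorname{sgn}f_{\rm mm}(x)\big)=1 .$$

The main work is Theorem 4 below, which bounds the distance from $\bar f_{\rm mm}$ to $f_\rho$.

*Proof of Theorem 1.* Lemma 1 at the training inputs, together with Fatou's lemma, gives the first claim. The excess error of a classifier is the integral of $|f_\rho|$ over the set where it disagrees with $\operatorname{sgn}f_\rho$. Lemma 1 and Fatou's lemma therefore give
$$\mathrm{Err}-\mathrm{Err}^*\le\mathbb E\,|f_\rho|\,1\{f_\rho f_{\rm mm}\le0\}\le\mathbb E|\bar f_{\rm mm}-f_\rho| .$$
Now apply Cauchy–Schwarz and Theorem 4. ∎

## 4 Interpolating Noisy Labels by NTK

In this section the labels take any values in $[-1,1]$.

### 4.1 Kernel estimators

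We call $f\in\mathcal H$ an *admissible interpolant* if $\bar f(x_i)=y_i$ for all $i$ and $\|f\|_{\mathcal H}^2\le \mathbf y^\top\mathbf K^{-1}\mathbf y$. The minimum-norm least-squares interpolant is admissible. For binary labels, so is $f_{\rm mm}$.

Let $q\ge1$ be the largest integer with $\binom{q+d-1}{q}\le n$, and put
$$k=q+q^2/d,\qquad \tau=k^{-1/2},\qquad D=\min(q,d).$$
Since $\binom{j+d-1}{j}\le d^j$, we have $q\ge\lfloor\log n/\log d\rfloor$, and so $1/D\le2\Delta$. The number $\tau$ is the order of the ridge that the kernel induces by itself. We will verify two conditions for a small $\delta$.

**(S)** There is a subspace $V$ of the feature space with $\dim V\lesssim\delta n$ such that $v=P_{V^\perp}\Phi$ satisfies
$$|v(x)|^2\lesssim\tau\ \text{ for all }x,\qquad \mathbb E\langle\theta,v(x)\rangle^2\lesssim\frac{\delta\tau}{n}|\theta|^2\ \text{ for all }\theta .$$

**(D)** There are a constant $c_0>0$ and random $h_i>0$ such that $\mathbf K\succeq\operatorname{diag}(h_i)$ almost surely, and
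$$\frac1n\sum_i\mathbb E\big[(\tau/h_i)^2\,1\{h_i<c_0\tau\}\big]\lesssim\delta .$$

### 4.2 The spectrum of NTK under local isoperimetry

A law has Poincaré constant at most $\gamma$ if $\operatorname{Var}F\le\gamma\,\mathbb E|\nabla F|^2$ for all $C^1$ functions $F$. Its *total variance* is the trace of its covariance. Put $A_s(a,b)=e^{-s|a-b|^2/2}$.

**Lemma 2.** *Let $\nu$ be a mixture of laws on the unit ball. Suppose that, outside a set of components of weight at most $\beta$, each component has Poincaré constant at most $\gamma$ and total variance at least $d_*\gamma$. Let $B$ be a smooth positive semidefinite kernel on $\mathbb R^d$ with $B(a,a)=1$ and $2-2B(a,b)\le\Lambda^2|a-b|^2$.*

*Then for all $\lambda>0$ and $0<s_0\le\Lambda^2$ there is $s\in[0,s_0]$ such that the pointwise product $BA_s$ satisfies*
$$\lambda\cdot\#\{\text{eigenvalues of }BA_s\text{ on }L^2(\nu)\text{ that are}\ge\lambda\}\le C\Big(\gamma\Lambda^2+\frac1{\sqrt{s_0d_*\gamma}}+\frac1{d_*}+\beta\Big),$$
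*where $C$ is an absolute constant.*

**Remark.** The operator has trace one, so the trivial bound is $1$. The lemma gives a bound that can be $o(1)$ at every level $\lambda$. Under Assumption 1, a suitable mixture representation with $d_*\asymp d$ exists for every $\gamma\lesssim1/d$. This is why $n$ has no upper limit.

**Lemma 3.** *Under Assumption 1, for $d\ge C$, condition (S) holds with $\delta=D^{-1/48}$.*

### 4.3 A diagonal lower bound on the NTK matrix

For very large $n$, the minimum eigenvalue of $\mathbf K$ is limited by the closest pair of inputs and is far below $\tau$. We therefore use a separate lower bound for each sample.

**Lemma 4.** *Under Assumption 1, for $d\ge C$, condition (D) holds with $\delta=1/d$.*

### 4.4 Generalization error bound

**Lemma 5.** *If (S) and (D) hold with $1/n\le\delta\le1$, then every measurably chosen admissible interpolant $f$ satisfies $\mathbb E\|\bar f-f_\rho\|_2^2\lesssim\mathcal A+\delta^{1/4}$.*

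**Theorem 4.** *Under Assumption 1, every measurably chosen admissible interpolant $f$ satisfies*
$$\mathbb E\|\bar f-f_\rho\|_2^2\le C\big(\mathcal A+\Delta^{1/192}\big).$$

*Proof.* The left side is at most $4$, so we may assume $d\ge C$. Apply Lemmas 3–5 with $\delta=D^{-1/48}\ge1/d$. ∎

**Remark.** In particular, for each fixed law the limiting excess risk as $n\to\infty$ is at most $Cd^{-1/192}$. The proof uses only (1), so it also applies to the Laplace kernel on the sphere.

## 5 Conclusion and limitations

For lazily trained deep ReLU networks on smoothed data with $n\ge d$, overfitting is universally benign exactly when the dimension diverges and the sample size is superpolynomial in it. Local isoperimetry of the data is enough, and the trained network need not be smooth.

The exponents are not optimized, and the constants depend on $R$ and $L$. We give no quantitative bound on the width or the training time, and we do not treat feature learning. The inputs are normalized. Finally, Assumption 1 bounds the variance from below in every direction, whereas Zhu et al. (2023) do so only on average.

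## Appendix introduction

- Appendix A lists the cited tools and their consequences for the data.
- Appendices B–E prove Lemmas 2–5.
- Appendix F proves Lemma 1 and Theorem 2.
- Appendix G proves Theorem 3.

## A Tools and properties of the data

**(T1)** A log-concave density on $\mathbb R^d$ with covariance $\Sigma$ is at most $C^d/\sqrt{\det\Sigma}$ (Klartag & Lehec, 2025).

**(T2)** Its Poincaré constant is at most $C\|\Sigma\|\log d$ (Klartag, 2023). Hence $\|F-\mathbb EF\|_p\le Cp\sqrt{\|\Sigma\|\log d}$ for $1$-Lipschitz $F$. For linear $F$ the logarithm is not needed.

**(T3)** Consider a density proportional to $e^{-U(\xi)-|\xi|^2/2\ell^2}$ with $U$ convex. Its Poincaré constant is at most $\ell^2$, and $1$-Lipschitz functions are sub-Gaussian with variance proxy $\ell^2$ (Bakry et al., 2014).

**(T4)** Let $v_1,\dots,v_n$ be i.i.d. vectors with $\mathbb E\langle\theta,v_i\rangle^2\le\lambda|\theta|^2$, and let $\epsilon_i$ be independent uniform signs. For a bounded set $Z$, symmetrization and contraction (Ledoux & Talagrand, 1991) give
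$$\mathbb E\sup_{\theta\in Z}\sum_i|\langle\theta,v_i\rangle|\le n\sqrt\lambda\,\sup_{\theta\in Z}|\theta|+2\,\mathbb E\sup_{\theta\in Z}\Big\langle\theta,\sum_i\epsilon_iv_i\Big\rangle .$$
For the unit ball, the right side is at most $n\sqrt\lambda+2(n\mathbb E|v_1|^2)^{1/2}$.

**(T5)** Over a bounded class of pseudo-dimension at most $N$, the expected uniform deviation of empirical means is $O(\sqrt{N/n})$. The same holds after composition with a bounded Lipschitz loss (van der Vaart & Wellner, 1996).

In the rest of this appendix $d\ge C$. By (T1), the density of $\xi$ given $\omega$ is at most $C^d$. By (T2), $\|(|\xi|-2R\sqrt d)_+\|_{50}\lesssim\sqrt{\log d}$. Therefore
$$\mathbb P(|\xi|\le t\sqrt d)\le(Ct)^d,\qquad \mathbb P(|\xi|>3Ru\sqrt d)\le(du)^{-21}\quad(u\ge1).\tag{2}$$

**Lemma 6.** *Let $0<\ell\le1$ and $\Theta=(\omega,\xi+\ell\zeta)$, where $\zeta$ is an independent standard Gaussian. Given $\Theta$, the law of $\xi$ has the form in (T3). Moreover, with probability at least $1-d^{-20}$ over $\Theta$, every line $E$ through the origin satisfies*
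$$\mathbb P\big(|\xi|\le C\sqrt d,\ \operatorname{dist}(\xi,E)\ge c\ell\sqrt d\ \big|\ \Theta\big)\ge1-2e^{-d/2}.$$

*Proof.* Put $Y=\xi+\ell\zeta$. The conditional density is $p_\omega(\xi)\varphi_\ell(Y-\xi)/(p_\omega*\varphi_\ell)(Y)$, where $p_\omega$ is the density given $\omega$ and $\varphi_\ell$ is that of $\ell\zeta$. This proves the first claim.

The numerator is at most $(C/\ell)^d$. By a volume bound, the event that $|Y|\le(3R+2)\sqrt d$ and the denominator is below $c^d$ has probability at most $2^{-d}$ for small $c$. Let $\xi_0=\mathbb E[\xi\mid\Theta]$. By Jensen's inequality for the $50$th moment above, $\xi_0$ also satisfies the second bound in (2). So with probability at least $1-d^{-20}$, the conditional density is at most $(C/\ell)^d$ and $|\xi_0|\le3R\sqrt d$.

Fix such a $\Theta$. By (T3), $|\xi-\xi_0|\le2\ell\sqrt d$ except with probability $e^{-d/2}$. The part of this ball within distance $c\ell\sqrt d$ of $E$ has volume at most $4\ell\sqrt d\,(Cc\ell)^{d-1}$. For small $c$ its probability is at most $2^{-d}$. ∎

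Put $r_i=\min\{1,\min_{l\ne i}|x_i-x_l|\}$.

**Lemma 7.** *For a small $c$, the variables $Z_i=c\,n^{-1/(d-1)}/r_i$ satisfy $\mathbb P(Z_i\ge z)\le d^{-20}z^{-7}$ for $z\ge1$.*

*Proof.* Write $z=u^3$ and $t=cu^{-3}n^{-1/(d-1)}$. Call $i$ *inner* if $|\xi_i|\le3Ru\sqrt d$, and *outer* otherwise.

Consider the inner indices with $r_i\le t$ that have no other inner point within $2t$. Each lies within $t$ of an outer point, and no two of them share that outer point. By exchangeability,
$$\mathbb P(r_1\le t)\le2\,\mathbb P(1\text{ is outer})+n\,\mathbb P(2\text{ is inner},\ |x_1-x_2|\le2t).$$
By the density bound and the volume of a truncated cone, the last term is at most $n(Cu)^d(Ct)^{d-1}\le(2u)^{-d}$. Now use (2). ∎

## B Proof of Lemma 2

The left side is at most $1$, so we may assume $\gamma\Lambda^2\le1$. Let $T_s$ be the operator of $BA_s$ on $L^2(\nu)$, and put
$$M=T_s(T_s+\lambda)^{-1},\qquad \Psi(s)=\lambda\log\det(I+T_s/\lambda)\in[0,1].$$
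Let $G$ be the kernel of $\sqrt\lambda\,M$. We show that $G$ is localized and Lipschitz, and then that these two properties force it to be small.

**Step 1: localization.** Let $X_j$ be multiplication by the $j$th coordinate, a bounded operator. Then $\partial_sT_s=-\frac12\sum_j[X_j,[X_j,T_s]]$ in trace norm, and this derivative has trace zero.

Work in an eigenbasis of $T_s$, with eigenvalues $\lambda_i$, and put $m_i=\lambda_i/(\lambda_i+\lambda)$. Then
$$\Psi'(s)=-\operatorname{tr}(M\,\partial_sT_s)=\frac12\sum_j\sum_{i,l}(X_j)_{il}^2(m_i-m_l)(\lambda_i-\lambda_l)\ge\frac\lambda2\sum_j\|[X_j,M]\|_{\rm HS}^2 .$$
The inequality holds because $t\mapsto t/(t+\lambda)$ is increasing and $1/\lambda$-Lipschitz. Since $0\le\Psi\le1$, some $s\in[0,s_0]$ has $\Psi'(s)\le1/s_0$. For this $s$,
$$\int e\,d\nu\le\frac2{s_0},\qquad\text{where}\quad e(a):=\int|a-b|^2G(a,b)^2\,d\nu(b).\tag{3}$$

**Step 2: Lipschitz continuity.** Let $\psi$ be a feature map of $BA_s$. It is $C^1$ with $|\psi|=1$. It is also $\sqrt2\Lambda$-Lipschitz, since $1-BA_s\le(1-B)+(1-A_s)$.

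Let $J\theta=\langle\theta,\psi(\cdot)\rangle$, so that $JJ^*=T_s$. Then $G(a,\cdot)=\sqrt\lambda(T_s+\lambda)^{-1}J\psi(a)$, which defines $G(a,\cdot)$ for all $a\in\mathbb R^d$. The operator applied to $\psi(a)$ has norm at most $1/2$. So $a\mapsto G(a,\cdot)\in L^2(\nu)$ is $C^1$ and $\Lambda$-Lipschitz.

Put $w(a)=\int G(a,b)^2d\nu(b)\le1$. Then
$$\int w\,d\nu=\lambda\operatorname{tr}M^2\ge\frac\lambda4\,\#\{i:\lambda_i\ge\lambda\}.\tag{4}$$

**Step 3: isoperimetry.** Fix a good component, with expectation $\mathbb E'$, and move the origin to its mean. Put
$$\upsilon=\mathbb E'|a|^2\ge d_*\gamma,\qquad F(a)=\int b\,G(a,b)^2d\nu(b).$$
By Cauchy–Schwarz, $|w(a)a-F(a)|\le\sqrt{e(a)}$. Also,
$$\nabla F_j(a)=a_j\nabla w(a)-2\int(a_j-b_j)G(a,b)\nabla_aG(a,b)\,d\nu(b).$$
The integral is the adjoint of the derivative of $a\mapsto G(a,\cdot)$, applied to the function $b\mapsto(a_j-b_j)G(a,b)$. That adjoint has norm at most $\Lambda$, and $|\nabla w|\le2\Lambda\sqrt w$. Summing squares over $j$ gives a bound with no factor of $d$:
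$$\|\nabla F(a)\|_{\rm HS}\le2\Lambda\big(|a|\sqrt{w(a)}+\sqrt{e(a)}\big).$$

Let $z=\mathbb E'[w|a|^2]/\upsilon$ and $\bar e=\mathbb E'e/\upsilon$. Since $\mathbb E'a=0$, the Poincaré inequality for the coordinates of $F$ yields
$$z=\frac{\mathbb E'[a\cdot(wa-F)]+\mathbb E'[a\cdot(F-\mathbb E'F)]}{\upsilon}\le\sqrt{\bar e}+2\Lambda\sqrt\gamma\,(\sqrt z+\sqrt{\bar e}).$$
Hence $z\le6\sqrt{\bar e}+4\gamma\Lambda^2$.

The Poincaré inequality also gives $\operatorname{Var}'|a|^2\le4\gamma\upsilon$. So $|a|^2\ge\upsilon/2$ except with probability $16/d_*$, and
$$\mathbb E'w\le2z+\frac{16}{d_*}\le 12\sqrt{\frac{\mathbb E'e}{d_*\gamma}}+8\gamma\Lambda^2+\frac{16}{d_*}.$$
Average over the components, using Jensen's inequality, (3), and $w\le1$ on the exceptional ones. Then apply (4). ∎

## C Proof of Lemma 3

The nonzero eigenvalues of a kernel under a law are those of the second-moment operator of its feature map. They are monotone in the positive semidefinite order of kernels. Put $\varepsilon=D^{-1/12}$ and $N=\lceil\delta n\rceil\le2\delta n$. Note that $\varepsilon k\ge1$ and $\sqrt\varepsilon=\delta^2$.

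**Step 1: low and high degrees.** Let $\Phi_{\le J}$ keep the tensor degrees $j\le J$. Let $\Pi$ be the projection in $L^2(\sigma)$ onto spherical harmonics of degree at most $q/2$, applied coordinatewise. Its rank is at most
$$2\binom{\lfloor q/2\rfloor+d-1}{d-1}\le2n\Big(\frac q{q+d-1}\Big)^{q/2}\le2n\,2^{-\min(q,d-1)/2}\lesssim\delta n .$$
So $\Pi\Phi_{\le J}$ takes its values in a subspace $V_J$ of dimension $\lesssim\delta n$.

By (1), $\int\|\nabla\Phi_{\le J}\|_{\rm HS}^2\,d\sigma=(d-1)\sum_{j\le J}ja_j\lesssim d\sqrt J$. Above degree $q/2$, the eigenvalues of the spherical Laplacian are $\gtrsim q(q+d)=dk$. Hence
$$|\Phi_{\le J}(x)-\Pi\Phi_{\le J}(x)|^2\lesssim\sqrt J/k .$$
This holds for every $x$, since the left side is rotation invariant. Taking $J=k$ and using $\sum_{j>k}a_j\lesssim\tau$, we obtain
$$\operatorname{dist}(\Phi(x),V_k)^2\lesssim\tau.\tag{5}$$

Let $\Phi_{\rm mid}$ keep the degrees $\varepsilon k<j\le k/\varepsilon$, and write $\Phi=\Pi\Phi_{\le\varepsilon k}+\Phi_{\rm mid}+\Phi_{\rm rest}$. The same estimates give $|\Phi_{\rm rest}|^2\lesssim\sqrt\varepsilon\,\tau$. So the $N$th eigenvalue for $\Phi_{\rm rest}$ is $\lesssim\delta^2\tau/N$.

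**Step 2: middle degrees.** Put $s_0=\varepsilon k/2$ and $S=2k/\varepsilon$, and define
$$B=\frac1S\int_0^SA_r\,dr,\qquad B^-=\frac1S\int_{s_0}^SA_r\,dr .$$
Then $B^-\preceq BA_s$ for all $s\in[0,s_0]$, and $B$ meets the hypotheses of Lemma 2 with $\Lambda^2=S$.

On the sphere, $A_r(x,x')=\sum_je^{-r}r^j(x\cdot x')^j/j!$. Also $\int_{j/2}^{2j}e^{-r}r^j/j!\,dr\ge c$ for $j\ge1$. By (1), the kernel of $\Phi_{\rm mid}$ satisfies
$$K_{\rm mid}\preceq C(\varepsilon k)^{-3/2}S\,B^-\preceq C\varepsilon^{-5/2}\tau B^- .\tag{6}$$

Let $\nu$ be the law of $\hat x=\xi/\max(|\xi|,c\sqrt d)$. By (2), we can choose $c$ so that $\mathbb P(\hat x\ne x)\le2^{-d}$. Decompose $\nu$ by Lemma 6 with $\ell^2=\min(1,d^{2/3}/k)$.

The map $\xi\mapsto\hat x$ is $1/(c\sqrt d)$-Lipschitz, so each component has Poincaré constant at most $\gamma=\ell^2/(c^2d)$. Apply Lemma 6 to a line containing $\mathbb E[\hat x\mid\Theta]$. It shows that the components have total variance $\gtrsim\ell^2$, outside weight $d^{-20}$. So we may take $d_*\asymp d$.

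Apply Lemma 2 with $\lambda$ equal to the $N$th eigenvalue of $B^-$ under $\nu$, if that eigenvalue is nonzero. Since $D^{2/3}\le\ell^2k\le d^{2/3}$,
$$N\lambda\lesssim\frac{\ell^2k}{\varepsilon d}+\frac1{\sqrt{\varepsilon k\ell^2}}+\frac1d\lesssim\varepsilon^{-1}D^{-1/3}.$$
The second-moment operator for $x$ is at most the one for $\hat x$ plus a positive operator of trace at most $2^{-d}$. By Weyl's inequality and (6), the $2N$th eigenvalue for $\Phi_{\rm mid}$ is therefore
$$\lesssim\varepsilon^{-7/2}D^{-1/3}\tau/N=\delta^2\tau/N.$$

**Step 3: the subspace.** Let $V$ be spanned by $V_k$, $V_{\varepsilon k}$, and the top $2N$ eigenvectors for each of $\Phi_{\rm mid}$ and $\Phi_{\rm rest}$. Then $\dim V\lesssim\delta n$, and (5) gives $|v|^2\lesssim\tau$. For a unit vector $\theta\perp V$,
$$\mathbb E\langle\theta,\Phi\rangle^2\le2\mathbb E\langle\theta,\Phi_{\rm mid}\rangle^2+2\mathbb E\langle\theta,\Phi_{\rm rest}\rangle^2\lesssim\frac{\delta\tau}n.\qquad∎$$

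## D Proof of Lemma 4

**Step 1: a deterministic bound.** We show that, for any distinct points on the sphere and any $d\ge3$,
$$\mathbf K\succeq c\,d^{-1/2}\operatorname{diag}(r_i).\tag{7}$$
By (1) and the power series of $\sqrt{1-u}$, we have $K\succeq c(2-|x-x'|)$ as kernels. Given $\alpha\in\mathbb R^n$, put $x_0=0$ and $\alpha_0=-\sum_{i\ge1}\alpha_i$. Then
$$\sum_{i,l\ge1}\alpha_i\alpha_l(2-|x_i-x_l|)=-\sum_{i,l\ge0}\alpha_i\alpha_l|x_i-x_l| .$$

Let $\chi(z)\propto(1-4|z|^2)_+^d$ have unit norm in $L^2(\mathbb R^d)$, and let $H(|z|)=(\chi*\chi)(z)$. This function is positive definite, with $H(0)=1$ and $H(t)=0$ for $t\ge1$. A Beta integral gives $\int|\nabla\chi|^2=10d^3/(2d-1)$, so $\int(\partial_1\chi)^2\le10d$. Hence $1-H(t)\le\min(1,5dt^2)$, and
$$c_H:=\int_0^\infty(1-H(t))\,t^{-2}dt\lesssim\sqrt d .$$
Since $c_Ht=\int_0^\infty(1-H(t/r))\,dr$ and $\sum_{i\ge0}\alpha_i=0$,
$$-\sum_{i,l\ge0}\alpha_i\alpha_l|x_i-x_l|=\frac1{c_H}\int_0^\infty\sum_{i,l\ge0}\alpha_i\alpha_lH\Big(\frac{|x_i-x_l|}r\Big)dr\ge\frac1{c_H}\sum_{i\ge1}r_i\alpha_i^2 .$$
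For the inequality, note that the matrix in the integrand is positive semidefinite, and each $i$ with $r_i\ge r$ forms a separate $1\times1$ block of it. This proves (7).

Let $c_1\le1$ be a small constant, to be fixed in Step 3. By the maximality of $q$,
$$n<\binom{q+d}{d-1}=\binom{q+d}{q+1}.\tag{8}$$

**Step 2: the case $q\ge c_1d$.** By (8), $n^{1/(d-1)}\le e(q+d)/(d-1)\lesssim q/d$. Also $\tau\le\sqrt d/q$. So the choice $h_i=cr_i/\sqrt d$ from (7) satisfies $h_i\ge c_0\tau/Z_i$ for a constant $c_0$. Lemma 7 now gives (D).

**Step 3: the case $q<c_1d$.** Here (8) gives $n\le4^d$ and $n\le(2ed/q)^{2q}$. In particular $r_i\gtrsim1/Z_i$. We construct vectors that are nearly dual to the tensors $x_i^{\otimes s}$, for some $s\lesssim q$.

Draw $\Theta_i$ independently for each sample as in Lemma 6, with $\ell=1$. Let $E_i$ be a line through the origin containing $\mathbb E[\xi_i\mid\Theta_i]$. Write $x_i=p_i+b_i$ with $p_i\in E_i$ and $b_i\perp E_i$.

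Call $i$ *regular* if $|\xi_i|\ge c_2\sqrt d$ and $|b_i|\ge c_2$. By Lemma 6, for small $c_2$ this fails with probability at most $2d^{-20}$. By (T3), for any fixed $|u|\le1$ and $j\ge1$,
$$\mathbb E\,|b_i\cdot u|^j\,1\{i\text{ regular}\}\le(Cj/d)^{j/2}.\tag{9}$$

Take $j=100q$ and $s=\lceil2j/c_2^2\rceil$. Expand $(p_i+b_i)^{\otimes s}$ into $2^s$ mutually orthogonal product tensors. For regular $i$, let $t_i$ be the sum of those with at least $j$ factors $b_i$. For the other $i$, let $t_i=0$. For regular $i$,
$$|t_i|^2=\langle t_i,x_i^{\otimes s}\rangle=\mathbb P\big(\mathrm{Bin}(s,|b_i|^2)\ge j\big)\in[1/2,1].$$
For $l\ne i$,
$$|\langle t_i,x_l^{\otimes s}\rangle|\le2^s|b_i\cdot x_l|^j,\qquad|\langle t_i,t_l\rangle|\le4^s\big(|b_i\cdot p_l|^j+|b_i\cdot b_l|^j\big).$$
Let $\Xi$ be the sum of the two left sides over all $i\ne l$. By independence and (9), $\mathbb E\,\Xi\le n^2(Cq/d)^{50q}$, where $C$ does not depend on $c_1$. Since $n^{23}\le(2ed/q)^{46q}$, a small $c_1$ ensures $\mathbb E\,\Xi\le n^{-21}$. Together with Lemma 7, this shows that the event
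$$\Omega=\{\Xi\le1/n,\ \max_iZ_i\le n\}$$
has probability at least $1-2d^{-20}$.

Work on $\Omega$, and let $P$ be the coordinate projection onto the regular indices. For $\alpha\in\mathbb R^n$, put $\theta=\sum_i\alpha_it_i$ and $F=\sum_l\alpha_lx_l^{\otimes s}$. Then
$$|\theta|^2\le2|P\alpha|^2,\qquad \langle\theta,F\rangle\ge\tfrac12|P\alpha|^2-\Xi\,|P\alpha||\alpha| .$$
It follows that $|P\alpha|^2\le16|F|^2+8\Xi^2|\alpha|^2$. In matrix form,
$$P\preceq16\,[(x_i\cdot x_l)^s]_{i,l}+8\Xi^2I .$$
By the Schur product theorem, the same holds for every exponent $s'\ge s$. Sum these inequalities with the weights $a_{s'}$, whose total is $\gtrsim s^{-1/2}\gtrsim\tau$. This gives $c\tau P\preceq\mathbf K+\Xi^2I$. On $\Omega$, (7) gives $\Xi^2I\preceq C\mathbf K$.

Combining this with (7), we may take
$$h_i=c_0\big(\tau\,1\{\Omega\text{ holds and }i\text{ is regular}\}+r_i/\sqrt d\big).$$
Then $\mathbb P(h_i<c_0\tau)\le4d^{-20}$ and $(\tau/h_i)^2\lesssim dZ_i^2$. Since $\mathbb EZ_i^4\lesssim1$, Cauchy–Schwarz gives (D). ∎

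## E Proof of Lemma 5

Divide the kernel by $\tau\le1$. This preserves admissibility and does not increase $\mathcal A$, so we may assume $\tau=1$. Put
$$v_i=v(x_i),\qquad b(x)=\max(|v(x)|^2,c_0/2)\asymp1,\qquad b_i=b(x_i).$$
Let $O$ be the matrix with $O_{il}=\langle v_i,v_l\rangle$ for $i\ne l$ and zero diagonal. By (S),
$$|O_{il}|\lesssim1,\qquad \mathbb E[O_{il}^2\mid x_l]\lesssim\delta/n .\tag{10}$$
By (D), $\sum_i\mathbb Eh_i^{-2}\lesssim n$. Define the weighted risk
$$\mathcal R(f)=\mathbb E\frac{(y-\bar f(x))^2}{b(x)}=\mathcal R^*+\mathbb E\frac{(\bar f-f_\rho)^2}{b},\qquad\mathcal R^*=\mathbb E\frac{(y-f_\rho)^2}{b}.$$
We show that, in expectation and up to small errors, $\mathcal R(f)\le\|f\|_{\mathcal H}^2/n\le\mathcal R^*$.

**Step 1: $b=|v|^2$ except with probability $O(\delta)$.** Let $I=\{i:|v_i|^2<c_0/2,\ h_i\ge c_0\}$. The vectors $\alpha$ supported on $I$ with $\sum_i\alpha_iP_V\Phi(x_i)=0$ form a space of dimension at least $|I|-\dim V$. On this space,
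$$c_0|\alpha|^2\le\alpha^\top\mathbf K\alpha\le\tfrac{c_0}2|\alpha|^2+\alpha^\top O\alpha .$$
So $|I|\le\dim V+4\|O\|_{\rm HS}^2/c_0^2$, and (10) gives $\mathbb E|I|\lesssim\delta n$. By (D), $\mathbb E\,\#\{i:h_i<c_0\}\lesssim\delta n$ as well. The claim follows.

**Step 2: the norm of the interpolant.** Let $\varepsilon_i=y_i-f_\rho(x_i)$ and $\mathbf f_\rho=(f_\rho(x_i))_i$. The noise is centered given the inputs, so
$$\mathbb E\,\mathbf y^\top\mathbf K^{-1}\mathbf y=\mathbb E\,\mathbf f_\rho^\top\mathbf K^{-1}\mathbf f_\rho+\mathbb E\,\varepsilon^\top\mathbf K^{-1}\varepsilon .$$
Recall that $(u^\top\mathbf K^{-1}u)^{1/2}$ is the least norm of a function taking the values $u$ on the sample. Also $u^\top\mathbf K^{-1}u\le\sum_iu_i^2/h_i$. Thus, for any $g\in\mathcal H$,
$$\mathbf f_\rho^\top\mathbf K^{-1}\mathbf f_\rho\le2\|g\|_{\mathcal H}^2+2\sum_i(f_\rho-g)^2(x_i)/h_i .$$
Cauchy–Schwarz and optimization over $g$ bound the expectation of the left side by $Cn\mathcal A$.

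For the noise, use the trial vector $\theta=\sum_i\varepsilon_iv_i/b_i$, which has $\mathbb E|\theta|^2\le n\mathcal R^*$. Its residuals are
$$u_l=\varepsilon_l-\langle\theta,\Phi(x_l)\rangle=\varepsilon_l\Big(1-\frac{|v_l|^2}{b_l}\Big)-\sum_{i\ne l}\frac{\varepsilon_iO_{il}}{b_i}.$$
The first term has fourth moment $\lesssim\delta$ by Step 1. Given $x_l$, the second is a sum of independent, centered, bounded terms with total variance $\lesssim\delta$, by (10). So $\mathbb Eu_l^4\lesssim\delta$, and Cauchy–Schwarz gives $\mathbb E\sum_lu_l^2/h_l\lesssim n\sqrt\delta$.

The triangle inequality now yields $\mathbb E\,\varepsilon^\top\mathbf K^{-1}\varepsilon\le n(\mathcal R^*+C\delta^{1/4})$. Hence an admissible $f$ satisfies
$$\mathbb E\|f\|_{\mathcal H}^2/n\le\mathcal R^*+C(\mathcal A+\delta^{1/4})\lesssim1.\tag{11}$$

**Step 3: the off-diagonal part.** Let $\|O\|_\square=\sup_{\alpha\in[-1,1]^n}\alpha^\top O\alpha$. We claim that
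$$\mathbb E\|O\|_\square\lesssim n\sqrt\delta.\tag{12}$$
For a uniformly random $I\subseteq[n]$, we have $\alpha^\top O\alpha=4\,\mathbb E_I\sum_{i\in I,\,l\notin I}\alpha_i\alpha_lO_{il}$. So it suffices to bound, for each fixed $I$,
$$\mathbb E\sup_{\theta\in Z}\sum_{i\in I}|\langle\theta,v_i\rangle|,\qquad Z=\Big\{\sum_{l\notin I}\alpha_lv_l:|\alpha_l|\le1\Big\}.$$
The radius of $Z$ equals $\sup_{|\theta|\le1}\sum_{l\notin I}|\langle\theta,v_l\rangle|$, which has expectation $\lesssim\sqrt n$ by (T4). Now apply (T4) conditionally on $Z$. The resulting bound is
$$C\sqrt{\delta n}\cdot\sqrt n+2\sum_{l\notin I}\mathbb E\Big|\sum_{i\in I}\epsilon_iO_{il}\Big|\lesssim n\sqrt\delta,$$
by (10). This proves (12).

**Step 4: the norm controls the risk.** Write $f=\langle\theta,\Phi\rangle$ with $|\theta|=\|f\|_{\mathcal H}$. Split it as $f=f_0+f_1$, with $f_0=\langle\theta,P_V\Phi\rangle$ and $f_1=\langle\theta,v\rangle$. Put
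$$e_i=y_i-\bar f_0(x_i)=\bar f(x_i)-\bar f_0(x_i).$$
Clipping is monotone and $1$-Lipschitz, so $e_i^2\le e_if_1(x_i)$. Therefore
$$\sum_i\frac{e_i^2}{b_i}\le\Big\langle\theta,\sum_i\frac{e_i}{b_i}v_i\Big\rangle\le\frac12|\theta|^2+\frac12\sum_i\frac{e_i^2}{b_i}+C\|O\|_\square .$$
So the empirical weighted risk of $f_0$ is at most $(\|f\|_{\mathcal H}^2+C\|O\|_\square)/n$.

The function $f_0$ ranges over a fixed space of dimension $\lesssim\delta n$. By (T5) and (12),
$$\mathbb E\mathcal R(f_0)\le\mathbb E\|f\|_{\mathcal H}^2/n+C\sqrt\delta .$$
By (S), $|\mathcal R(f)-\mathcal R(f_0)|\lesssim\|f_1\|_2\lesssim\sqrt{\delta/n}\,\|f\|_{\mathcal H}$. With (11), we conclude that $\mathbb E\mathcal R(f)-\mathcal R^*\lesssim\mathcal A+\delta^{1/4}$. Since $b\lesssim1$, the lemma follows. ∎

## F Proofs of Lemma 1 and Theorem 2

### F.1 Proof of Lemma 1

We use the following standard facts for a fixed finite set of inputs and $m\to\infty$.

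- The initial outputs converge in law to a Gaussian vector, and $m^{-1}\langle\nabla f(x;W^{(0)}),\nabla f(x';W^{(0)})\rangle\to K(x,x')$ in probability (Jacot et al., 2018; Arora et al., 2019).
- Fix $r>0$. Uniformly over $|W-W^{(0)}|\le r/\sqrt m$, the gradient changes by $o_{\mathbb P}(\sqrt m)$, and $f$ differs from its linearization at $W^{(0)}$ by $o_{\mathbb P}(1)$ (Allen-Zhu et al., 2019; Cao & Gu, 2019).

The logistic loss has a bounded Lipschitz derivative, so each step moves the weights by $O(m^{-1/2})$. Fix $T$. By induction on $t\le T$, at the training inputs and at $x$,
$$f(\cdot\,;W^{(t)})=f(\cdot\,;W^{(0)})+\langle\theta_t,\Phi(\cdot)\rangle+o_{\mathbb P}(1).$$
Here $\theta_t$ is gradient descent with step $\alpha$ on the average logistic loss of this affine model, started at $0$.

By (7), $\mathbf K$ is invertible. So the data are linearly separable in the span of the $\Phi(x_i)$, and some $\theta'$ in this span reproduces the initial training outputs. Then $\theta_t+\theta'$ is ordinary logistic gradient descent started at $\theta'$.

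For separable data, any starting point and step $\alpha<8/\kappa(1)$, Theorem 3 of Soudry et al. (2018) shows that the iterate divided by $\log t$ converges to the hard-margin solution. Since $\kappa(1)=(L-1)/2$, it applies here. So for every value of the initial outputs, the affine model at $x$, divided by $\log T$, tends to $f_{\rm mm}(x)$.

The iterate $\theta_T$ is continuous in the initial outputs. The portmanteau theorem as $m\to\infty$, followed by dominated convergence as $T\to\infty$, completes the proof. ∎

### F.2 Proof of Theorem 2

We may assume $d\ge C$, and $d\ge C_Q$ for the second claim. Assumption 1 holds with $\omega=\tilde y$.

**Approximation.** Put $r^2=\mathbb E|\xi|^2\asymp d$ and $g(x)=(1-2\eta)\,r\,\mu\cdot x/|\mu|^2$. Then $\|g\|_{\mathcal H}^2\lesssim d/|\mu|^2$, and
$$\frac{g(x)}{1-2\eta}-\tilde y=\frac r{|\xi|}\cdot\frac{\mu\cdot z}{|\mu|^2}+\tilde y\,\frac{r-|\xi|}{|\xi|}.$$
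By Hölder's inequality, (T2) and (2),
$$\|g-(1-2\eta)\tilde y\|_4^2\lesssim|\mu|^{-2}+(\log d)/d .$$
Now $f_\rho=\mathbb E[(1-2\eta)\tilde y\mid x]$ and $n\ge d$. So the same bound holds for $\mathcal A$ and for $\|f_\rho-(1-2\eta)\tilde y\|_2^2$. By Lemma 1,
$$\mathrm{Err}\le\eta+\mathbb P(\tilde yf_{\rm mm}\le0)\le\eta+(1-2\eta)^{-2}\,\mathbb E\big(\bar f_{\rm mm}-(1-2\eta)\tilde y\big)^2 .$$
Theorem 4 gives the first claim.

**Polynomial sample sizes.** Here constants may depend on $Q$. Put $\varepsilon=d^Q/n+n/d^{Q+1}\ge d^{-1/2}$. We may assume $\varepsilon\le1$. For large $d$ we have $q\le Q+1$, so $\tau\asymp1$. By Lemmas 4 and 5, it suffices to prove (S) with $\delta=\varepsilon^{1/5}$.

Write $x=p+b$ with $p\in\mathbb R\mu$ and $b\perp\mu$. Expand each $x^{\otimes j}$ by the number of factors $b$. Put $J=\lceil\delta^{-4}\rceil$ and $N=\lceil\delta n\rceil$. This splits $\Phi$ into three parts.

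1. The terms with $j\le J$ and at most $Q$ factors $b$ sum to a vector in a fixed space of dimension $\lesssim Jd^Q\lesssim\delta n$.
2. The terms with $j>J$ and at most $Q$ factors $b$ have total squared norm $\lesssim J^{-1/2}\le\delta^2$. Their $N$th eigenvalue is $\lesssim\delta/n$.
3. The terms with more than $Q$ factors $b$ have a kernel bounded in absolute value by $\kappa(1)|\hat b\cdot\hat b'|^{Q+1}$, where $\hat b=b/|b|$. This follows from the binomial theorem and $|p||p'|+|b||b'|\le1$.

The vector $\hat b$ is the direction of the projection of $z$ onto $\mu^\perp$. By (T1), (T2) and Cauchy–Schwarz, $\mathbb E|\hat b\cdot\hat b'|^{2Q+2}\lesssim d^{-Q-1}\le\varepsilon/n$. This bounds the sum of the squared eigenvalues of the third part. Its $N$th eigenvalue is therefore $\lesssim\sqrt{\varepsilon/(nN)}\le\delta/n$.

Let $V$ be spanned by the space in part 1 and the top $N$ eigenvectors of parts 2 and 3. Since $|v|^2\le\kappa(1)\lesssim\tau$, condition (S) holds. ∎

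## G Proof of Theorem 3

Here constants may depend on $\eta$ and $L$, on $d$ in case (a), and on $Q$ in case (b). They do not depend on $R$. Put $\varrho=n^{-1/(d-1)}$ in case (a) and $\varrho=1$ in case (b). We take $n$ large in case (a) and $d$ large in case (b).

By Lemma 1, $\mathrm{Err}\ge\eta+(1-2\eta)\,\mathbb P(f_{\rm mm}(x)<0)$. So it suffices to bound this probability from below. We first show that a memorized label extends to a neighborhood of its input.

**Lemma 8.** *For every $B_0>0$ there is $\vartheta_0>0$ with the following property. Let $(x_i,x_i')_{i\le n}$ be i.i.d. pairs on the sphere with a rotation-invariant law, whose angle $\vartheta$ satisfies $\mathbb E\vartheta\le\vartheta_0\varrho$. Then*
$$\mathbb E\sup_{\|f\|_{\mathcal H}^2\le B_0n/\varrho}\ \frac1n\#\{i:f(x_i)\le-1,\ f(x_i')\ge0\}\le\frac\eta8 .$$

*Proof.* Let $\lambda_j$ and $n_j$ be the eigenvalue and multiplicity of $K$ on the harmonics of degree $j$ in $L^2(\sigma)$. By rotation invariance, the form $\mathbb E(Y(x)-Y(x'))^2$ is diagonal in the harmonics, with a value $w_j$ on degree $j$. Restricting to great circles gives $w_j\le\mathbb E\min(4,j^2\vartheta^2)\le2j\,\mathbb E\vartheta$. By (1),
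$$\sum_j\lambda_jn_jw_j=\mathbb E|\Phi(x)-\Phi(x')|^2\lesssim\mathbb E\vartheta.\tag{13}$$

Fix $\varepsilon\in(0,1)$, and let $p$ be the largest degree with $\sum_{j\le p}n_j\le\varepsilon n$. We claim that
$$p\le \frac{C}\varrho,\qquad\max_{j>p}\lambda_j\le\frac{C_\varepsilon\varrho}n,\qquad\sum_{j>p}\lambda_jn_j\le C_\varepsilon\varrho,\qquad\max_{j>p}\lambda_jw_j\le\frac{C_\varepsilon\mathbb E\vartheta}n.\tag{14}$$
In case (a), this follows from $n_j\asymp j^{d-2}$ and $\lambda_j\lesssim j^{-d}$ (Geifman et al., 2020; Chen & Xu, 2021). In case (b), we have $p\le Q$, and $n_j\ge\varepsilon n/(Q+2)$ for $j>p$. Then (14) follows from $\sum_j\lambda_jn_j=\kappa(1)$ and (13).

Split $f=f_0+f_1$ at degree $p$, and let $M\ge1$. If $f(x)\le-1$ and $f(x')\ge0$, then one of the following events holds.

1. $|f_1(x)|>M$.
2. $|f_1(x)-f_1(x')|>1/2$.
3. $f_0(x')-f_0(x)\ge1/2$, with $f_0(x)\le M$ and $f_0(x')\ge-M-1$.

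By (T4), (13) and (14), the expected suprema of the empirical frequencies of the first two events are at most $C_\varepsilon\sqrt{B_0}/M$ and $C_\varepsilon\sqrt{B_0\vartheta_0}$.

On the third event, the clipping of $f_0$ to $[-M-2,M+2]$ changes by at least $1/2$. A nonconstant trigonometric polynomial of degree $p$ takes each value at most $2p$ times. So this clipping has total variation $\lesssim Mp$ on every great circle. Given $\vartheta$, the pair spans a uniformly placed arc of a random great circle. Hence the third event has probability $\lesssim Mp\,\mathbb E\vartheta\lesssim M\vartheta_0$.

As $f_0$ varies, these events form a class of VC dimension $\lesssim\varepsilon n$. By (T5), their frequencies exceed their probabilities by at most $C\sqrt\varepsilon$, uniformly and in expectation. Choose $\varepsilon$ small, then $M$ large, then $\vartheta_0$ small. ∎

**Case (a).** Here $\mathbb P(r_i\le t)\lesssim nt^{d-1}$ for $t<1$, so $\mathbb E(1/r_i)\lesssim1/\varrho$. By (7) and Markov's inequality, there is $B_0$ such that $\|f_{\rm mm}\|_{\mathcal H}^2\le B_0n/\varrho$ with probability at least $1-\eta/8$.

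Draw $x_i'$ uniformly from the cap of angular radius $\vartheta_0\varrho$ around $x_i$. Decrease $\vartheta_0$ so that a given cap meets another with probability at most $\eta/8$. By Lemma 8, in expectation at least $\eta n/2$ indices have an isolated cap and $f_{\rm mm}(x_i')<0$. Each cap has measure $\gtrsim\vartheta_0^{d-1}/n$. Hence $\mathbb P(f_{\rm mm}(x)<0)\gtrsim\eta\,\vartheta_0^{d-1}$.

**Case (b).** Let $H$ be a large integer. Draw $Hn$ centers independently and uniformly from the sphere of radius $\sqrt d$. Let $\xi$ be a uniformly chosen center plus $\zeta/R$, with $\zeta$ standard Gaussian. For every choice of centers, this law satisfies Assumption 1.

Call a sample *single* if no other sample shares its center. A given sample fails to be single with probability at most $1/H$. Put $u_0=1/(1+R^{-2})$ and $j=3Q+3$. As $d\to\infty$, the following hold with probability tending to one.

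- No center has more than $\log n$ samples.
- For $i\ne l$, the product $x_i\cdot x_l$ is within $d^{-1/3}$ of $u_0$ if the centers agree, and within $d^{-1/3}$ of $0$ otherwise.

On this event, compare $[(x_i\cdot x_l)^j]_{i,l}$ with the block matrix that has unit diagonal, entries $u_0^j$ within clusters, and zeros elsewhere. They differ in operator norm by at most $nd^{-j/3}+jd^{-1/3}\log n=o(1)$. The block matrix dominates the diagonal matrix with entries $1$ on single samples and $1-u_0$ on the others. Thus, for large $d$,
$$\|f_{\rm mm}\|_{\mathcal H}^2\le\frac2{a_j}\Big(n+\frac{\#\{\text{samples that are not single}\}}{1-u_0}\Big).$$

Set $B_0=4/a_j$, and take $\vartheta_0$ from Lemma 8. Let $x_i'$ be a fresh input with the same center as $x_i$. Their angle has mean $\lesssim1/R$, so we can fix $R$ to make this mean at most $\vartheta_0$. Then fix $H\ge8/\eta$ so large that $\|f_{\rm mm}\|_{\mathcal H}^2\le B_0n$ with probability at least $1-\eta/8$.

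Given the assignment of samples to center indices, the pairs $(x_i,x_i')$ of the single samples are i.i.d. and rotation invariant. Pad them with independent pairs to a total of $n$, and apply Lemma 8. In expectation, at least $\eta n/2$ single samples have $f_{\rm mm}(x_i')<0$.

Each center has weight $1/(Hn)$. So $\mathbb P(f_{\rm mm}(x)<0)\ge\eta/(2H)$ on average over the centers, and hence for some choice of them. ∎
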